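# Learning a nearly optimal clustering of an unknown network from polylogarithmically many experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based randomization reduces the bias that interference causes in A/B tests, provided the clusters follow the interference network. That network is rarely known. Under a monotonicity assumption, experiments have been used to choose between two given clusterings. We show that they can compare all balanced clusterings at once. Suppose that mean outcomes are bounded, treatments interact at most in pairs, and spillovers are reciprocal. The network is otherwise arbitrary and may be dense. For any fixed accuracy, $O(\log^4N)$ adaptive experiments on $N$ units, observed with constant noise and arbitrary period effects, then determine the bias of every balanced clustering up to a common constant. Under monotonicity, this identifies a nearly least biased clustering. At least $\Omega(\log N)$ experiments are necessary. Polynomially many are necessary without adaptivity, without reciprocity, or with third-order interactions. We also apply the method to reserve price experiments.

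## 1 Introduction

Online platforms use A/B tests to predict what would happen if a change were launched to everyone. The prediction is biased when one unit's treatment affects another unit's outcome, as it does for friends in a social network or bidders in an auction. A standard remedy is to randomize clusters of units (Ugander et al., 2013; Eckles et al., 2017). When the interference network is known, choosing the clusters is a graph partitioning problem (Viviano et al., 2023). Usually the experimenter has only proxies for this network, and cannot tell how much interference a given partition cuts.

Pouget-Abadie, Parkes, Mirrokni and Airoldi (2018) proposed to let experiments make the choice. They observed that under *monotone* interference every clustering errs in the same direction, so the less biased of two clusterings can be recognized without knowing the true effect. Adapting a design of Saveski et al. (2017), they compare two candidates under an additional transitivity condition. Their stated objective, however, is to minimize the bias over all clusterings, and both candidates may be poor. This paper asks how many experiments it takes to solve that problem with no candidates and no network data.

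One might try to learn the edges first. Adaptive methods that recover edges or exploit sparsity have been developed for treatment targeting (Gleich et al., 2026; Wang et al., 2026). But if each unit has $d$ neighbors of weight $1/d$ and outcomes have unit noise, testing one edge takes order $d^2$ experiments. One might instead avoid the network by comparing average outcomes across periods (Yu et al., 2022; Cortez et al., 2022). This fails when each period has its own unknown shock.

The closest mathematical results are those of Jambulapati, Shiragur and Sidford (2018) and Jambulapati et al. (2023). They recover a spectral approximation of a graph Laplacian from polylogarithmically many noiseless products with real vectors. Their guarantee is stronger than ours, and so is their access to the graph. An experiment accepts only a vector of signs, and its noise has norm of order $\sqrt N$, as large as the largest possible signal. The noisy power method (Hardt and Price, 2014) tolerates errors, but it pays for each eigenvector it finds, and a network can have order $N$ large eigenvalues.

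Our main contribution is to show that polylogarithmically many noisy experiments suffice on *every* reciprocal network. We assume no sparsity, low rank, eigenvalue gap or planted communities. The procedure returns a surrogate network whose individual edges may be wrong, but which ranks all balanced clusterings almost correctly. To our knowledge, no polylogarithmic bound was previously known for this problem.

Section 2 states the result, describes the design and gives lower bounds. Section 3 treats reserve price experiments. Proofs for Section 2 are in Appendix A.

## 2 Theory

### 2.1 Cluster-based designs and pilot experiments

An assignment is a vector $z\in\{-1,1\}^N$, where $z_i=1$ means that unit $i$ is treated. Let $Y(z)\in\mathbb R^N$ be the mean outcomes. The estimand is the total treatment effect
$$\tau=\frac1N\sum_i\big(Y_i(\mathbf 1)-Y_i(-\mathbf 1)\big).$$

For an even divisor $M$ of $N$, let $\mathcal P_M$ be the set of partitions into $M$ clusters of equal size. For $\mathcal C\in\mathcal P_M$, the design $Z\sim\mathcal C$ treats $M/2$ clusters chosen uniformly at random. We write $i\nsim j$ when $i$ and $j$ lie in different clusters. In that case $\mathbb E Z_iZ_j=-1/(M-1)$.

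Up to mean-zero noise, the Horvitz–Thompson estimator is $\hat\tau=\frac2N Z^\top Y(Z)$. Its bias $b(\mathcal C)=\tau-\mathbb E_{Z\sim\mathcal C}\,\hat\tau$ equals
$$b(\mathcal C)=\frac1N\sum_i\Big[\big(Y_i(\mathbf 1)-\mathbb E[Y_i\mid Z_i=1]\big)+\big(\mathbb E[Y_i\mid Z_i=-1]-Y_i(-\mathbf 1)\big)\Big].\tag{1}$$

We call the model *monotone* if each $Y_i$ is nondecreasing in $z_j$ for all $j\ne i$. Then (1) gives $b\ge0$. This is the self-excitation argument of Pouget-Abadie et al. (2018).

Before choosing a clustering, the experimenter runs $T$ pilot experiments. In period $t$ she chooses $z^t$, using what she has seen so far, and observes
$$Y^t=Y(z^t)+\mu_t\mathbf 1+\xi^t.$$
The period effects $\mu_t$ are arbitrary. Given the past and $z^t$, the noise $\xi^t$ is $\sigma$-sub-Gaussian, meaning that $\mathbb E e^{\langle u,\xi^t\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

Period effects can absorb any spillover that is common to all units, so the pilots do not identify $\tau$. We will use only the centered outcomes $PY^t$, where $P=I-\mathbf 1\mathbf 1^\top/N$.

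### 2.2 A reciprocity assumption

**Definition 1.** A model is *reciprocal* if
$$Y(z)=\Gamma z+f(z),$$
where $f(-z)=f(z)$, the matrix $\Gamma$ is symmetric, and $\sum_j|\Gamma_{ij}|\le1$ for all $i$.

Every polynomial of degree at most two has the form $\Gamma z+f(z)$ with $f$ even. The function $f$ holds the baselines and all pairwise interactions. The number $2\Gamma_{ij}$ is the effect of $j$'s treatment on $i$, averaged over uniformly random assignments of the other units. The bound on the rows holds automatically when mean outcomes lie in $[-1,1]$.

Symmetry says that $j$ affects $i$ as much as $i$ affects $j$. It holds, for example, for the equilibrium of $Y=\beta z+\gamma GY$ on an undirected weighted graph $G$. There $\Gamma=\beta(I-\gamma G)^{-1}$, which is typically dense even when $G$ is sparse.

Given a matrix $\hat\Gamma$ and $\mathcal C\in\mathcal P_M$, define
$$\widehat{\mathrm{cut}}(\mathcal C)=\frac{2M}{(M-1)N}\sum_{i\nsim j}\hat\Gamma_{ij},$$
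where the sum is over ordered pairs.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$. There is an adaptive procedure that runs*
$$T=O\!\left(\frac{1+\sigma^2}{\varepsilon^{5}}\,\log^3N\,\log\frac N{\varepsilon\delta}\right)$$
*pilot experiments and returns a symmetric matrix $\hat\Gamma$. For every reciprocal model, the following hold together with probability at least $1-\delta$.*

1. *For all $2^N$ assignments $z$, we have $\|(P\Gamma P-\hat\Gamma)z\|_1\le\varepsilon N$.*
2. *There is a number $b_0$ such that $|b(\mathcal C)-b_0-\widehat{\mathrm{cut}}(\mathcal C)|\le2\varepsilon$ for all $M$ and all $\mathcal C\in\mathcal P_M$.*
3. *If the model is monotone, then for every $M$, any minimizer $\hat{\mathcal C}$ of $\widehat{\mathrm{cut}}$ over $\mathcal P_M$ satisfies*
$$|b(\hat{\mathcal C})|\le\min_{\mathcal C\in\mathcal P_M}|b(\mathcal C)|+4\varepsilon.$$

The matrix $\hat\Gamma$ is computed in polynomial time. What remains is a balanced partitioning problem on an explicit weighted graph. That problem is NP-hard even when the network is known (Andreev and Räcke, 2006), and any error in solving it adds to the $4\varepsilon$.

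The pilots need to be run only once. The resulting clustering is also nearly optimal, in the worst case, for later experiments whose spillovers are dominated by those of the pilot. These later experiments can be nonlinear, non-monotone and non-reciprocal.

**Proposition 1.** *Let the pilot model be reciprocal and monotone. Consider all outcome functions $Y'$ such that switching $z_j$ changes $Y_i'$ by at most $2\Gamma_{ij}$, for all $j\ne i$. The largest absolute bias of $\mathcal C$ over this class is $b(\mathcal C)$.*

In the homogeneous linear model of Pouget-Abadie et al. (2018), a unit responds to the *fraction* of its neighbors that are treated. On an undirected graph, $\Gamma$ becomes symmetric once each row is multiplied by the unit's degree. The next proposition covers this model when the degrees are known and comparable.

**Proposition 2.** *Replace symmetry in Definition 1 by $\pi_i\Gamma_{ij}=\pi_j\Gamma_{ji}$, for known weights $\pi_i\in[1,\kappa]$. Then parts 2 and 3 of Theorem 1 hold, with $T$ multiplied by a polynomial in $\kappa$.*

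### 2.3 A sequence-of-experiments design

We first reduce the problem to linear algebra. A *probe* of a matrix $A$, with noise level $\nu\ge1$, takes $x\in[-1,1]^N$ and returns $Ax+\zeta$, where $\zeta$ is $\nu$-sub-Gaussian given the past. An experiment followed by its mirror image gives a probe of $P\Gamma P/4$ (Section A.4). Theorem 1 therefore follows from the next result.

**Theorem 2.** *Let $A$ be symmetric with $\sum_j|A_{ij}|\le1$ for all $i$. Algorithm 1 makes $O\big(\nu^2\varepsilon^{-5}\log^3N\log\frac N{\varepsilon\delta}\big)$ probes. With probability at least $1-\delta$, it returns a symmetric $\hat A$ such that*
$$|y^\top(A-\hat A)x|\le\varepsilon N\qquad\text{for all }x,y\in[-1,1]^N.$$

The design builds each assignment from the prediction errors of the previous one. Any large eigenvalue of $A-\hat A$ is then amplified geometrically, even if it starts far below the noise.

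The difficulty is that treatments are bounded. The amplified signal may concentrate on a few units. If we rescale to accommodate those units, the signal everywhere else is lost in the noise. If we clip them, we introduce systematic errors that are amplified in turn.

Instead, we *retire* a unit as soon as its prediction error becomes visible, and keep it out of the feedback for the rest of the phase. If many units retire, each supplies a direction in which to improve its row of $\hat A$. If few retire, the fact that the surviving sets are nested lets us certify that $\hat A$ is accurate.

We work with $k$ vectors at a time. For $X\in\mathbb R^{N\times k}$, let $X(i)$ be the $i$th row, and let $|X(i)|=\|X(i)\|/\sqrt k$ be its root mean square. Set
$$\theta=\frac\varepsilon8,\quad n=\lceil\log_4(26N)\rceil,\quad p=\Big\lceil\frac{2000(1+\log2N)}{\theta^{3}}\Big\rceil,\quad k=\Big\lceil4\log\frac{pn(n+3)N}{\delta}\Big\rceil.$$

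**Lemma 1.** *If $|X(i)|\le11$ for all $i$, then $O(k\nu^2/\theta^2)$ probes produce a matrix $\mathrm{Mult}(X)=AX+\theta\,\Xi$. Given the past, $\Xi$ is $\frac18$-sub-Gaussian as a vector in $\mathbb R^{Nk}$.*

Below, $Q_u$ is the coordinate projection onto the set $S_u$. Each $G_u$ is a newly drawn $N\times k$ matrix of independent standard normal variables. The algorithm fails if it calls Mult on a matrix that violates the condition of Lemma 1.

> **Algorithm 1.** Initialize $W^+_{ij}=W^-_{ij}=1/(2N)$. Repeat the following *phase* at most $p$ times.
>
> 1. Set $\hat A=W^+-W^-$, $S_0=\{1,\dots,N\}$ and $U=0\in\mathbb R^{N\times N}$.
> 2. For $t=1,\dots,n$:
>    - *Run a new chain of length $t$.* Set $X_0=G_0$. For $u=1,\dots,t$, compute
>    $$D_u=\big(\mathrm{Mult}(X_{u-1})-\hat AX_{u-1}\big)/\theta,$$
>    and, if $u<t$, set $X_u=Q_u(D_u+G_u)$.
>    - *Retire units.* Set $S_t=\{i\in S_{t-1}:|D_t(i)|\le1\}$. For $i\in S_{t-1}\setminus S_t$ and all $j$, set
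>    $$U_{ij}=\frac{\langle D_t(i),X_{t-1}(j)\rangle}{k\,|D_t(i)|}.$$
> 3. If at most $\theta N$ units have retired, return $\hat A$.
> 4. Otherwise let $V=(U+U^\top)/2$ and $\eta=\theta/1000$. Compute
> $$\tilde W^\pm_{ij}=W^\pm_{ij}e^{\pm\eta V_{ij}},\qquad r_i=\sum_j(\tilde W^+_{ij}+\tilde W^-_{ij}),\qquad c_i=\min(1,2/r_i),$$
> and set $W^\pm_{ij}=c_ic_j\tilde W^\pm_{ij}$.

The chain is restarted for each $t$ so that the sets it uses are fixed before its randomness is drawn. The following proposition is the main step of the analysis.

**Proposition 3.** *Condition on the start of a phase, and let $E=A-\hat A$. With probability at least $1-\delta/p$, the phase does not fail and:*

1. *$\|Q_nEQ_n\|\le2\theta$ in operator norm;*
2. *every retired unit $i$ satisfies $\max_j|U_{ij}|\le11$ and $\sum_jE_{ij}U_{ij}\ge3\theta/4$.*

Two ingredients are borrowed. Lemma 1 uses Kashin's representation of vectors (Kashin, 1977; Lyubarskii and Vershynin, 2010). The outer loop follows the scheme of weak regularity, in which one finds a test that the approximation fails and corrects it (Frieze and Kannan, 1999). We make the correction by exponentiated gradient (Kivinen and Warmuth, 1997).

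### 2.4 Lower bounds

Define the *regret* of a procedure as $\mathbb E\,b(\hat{\mathcal C})-\min_{\mathcal P_M}b$. For constant $\sigma$, Theorem 1 achieves regret $1/10$ on monotone reciprocal models with $O(\log^4N)$ experiments.

**Theorem 3.** *There are constants $c,s_0>0$ with the following property. Let the cluster size $s=N/M$ be even and at least $s_0$. Let the noise be standard normal, with no period effects. Suppose that a procedure using $T$ experiments has regret at most $1/10$ on every monotone model in a given class.*

- *(a) If the class is that of reciprocal models, then $T\ge c\log s$.*
- *(b) If, in addition, the assignments are chosen in advance, then $T\ge cs$.*
- *(c) If the class is $Y=\Gamma z$, where $\Gamma\ge0$ has row and column sums at most 1 but need not be symmetric, then $T\ge cs/\log s$.*
- *(d) Let the class consist of the cubic polynomials whose effect matrix $\frac12\big(Y_i|_{z_j=1}-Y_i|_{z_j=-1}\big)$ is symmetric and nonnegative at every $z$, with row sums at most 2. Then $T\ge cs^2$.*

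For a fixed number of clusters, $s$ is of order $N$. The polylogarithmic bound is therefore lost if we give up adaptivity, give up reciprocity, or allow third-order interactions.

## 3 Application to reserve price experiments

Auctions with three or more bidders have higher-order interactions, so Theorem 1 does not apply directly. However, in a second-price auction without reserves a bidder's utility is her marginal contribution to welfare, and this makes competition symmetric. We use that symmetry to apply Theorem 2.

Consider any number of second-price auctions, each with at most $r\ge2$ truthful bidders without budgets. Bidder $i$ has value $v_{ia}\ge0$ in auction $a$, which is zero if she does not take part. We normalize so that $\sum_av_{ia}\le1$.

A *reserve price experiment* is an array $R$ with entries $R_{ia}\in[0,\infty]$. A treated bidder $i$ faces the reserve $R_{ia}$ in auction $a$, and a control bidder faces none. Bids below their reserves are discarded. The highest remaining bidder wins, and pays the larger of her reserve and the next remaining bid. The outcome $Y_i$ is bidder $i$'s total utility.

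Let $b_R(\mathcal C)$ be the bias in experiment $R$. A platform that reuses one clustering for all such experiments wants to minimize $B(\mathcal C)=\sup_R|b_R(\mathcal C)|$. Our pilot is $R\equiv\infty$, in which treated bidders sit out.

**Theorem 4.** *There is a procedure that runs $\mathrm{poly}(r,\sigma,1/\varepsilon)\log^4(N/\delta)$ pilot experiments, observes only each bidder's noisy total utility, and returns $\hat{\mathcal C}\in\mathcal P_M$ such that, with probability at least $1-\delta$,*
$$B(\hat{\mathcal C})\le9r^2\min_{\mathcal C\in\mathcal P_M}B(\mathcal C)+\varepsilon.$$

*Proof.* For $t>0$, let $e(a,t)=\{i:v_{ia}>t\}$. For a nonempty set $e$ of bidders, let $w(e)$ be the length of $\{t:e(a,t)=e\}$, summed over auctions. Then $\sum_{e\ni i}w(e)\le1$, and $w(e)=0$ when $|e|>r$. Let $h(\mathcal C)$ be $1/N$ times the total weight of the sets that $\mathcal C$ splits.

*Step 1: $h/2\le B\le3h$.* Bidder $i$'s utility in auction $a$ is $\int_0^\infty\phi_{i,a,t}(z)\,dt$. Here $\phi_{i,a,t}$ indicates that $i\in e(a,t)$, that her reserve is at most $t$, and that all other bids in $e(a,t)$ are discarded. This indicator depends only on the assignments in $e(a,t)$, and it is nondecreasing in $z_j$ for $j\neq i$. For fixed $(a,t,z)$, it equals 1 for at most one $i$.

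The pair $(a,t)$ contributes
$$\sum_i\big(\phi_{i,a,t}(\mathbf 1)-\phi_{i,a,t}(-\mathbf 1)\big)-2\,\mathbb E\sum_iZ_i\phi_{i,a,t}(Z)$$
to $Nb_R(\mathcal C)$. This is nonnegative by (1), is at most 3, and is zero if $e(a,t)$ is not split. Hence $B\le3h$.

For the lower bound, give one highest bidder $i$ in each auction the reserve 0, and give the others the reserve $\infty$. If $e(a,t)$ is split, it contains $i$ and some $j\nsim i$. Then $\phi_{i,a,t}(\mathbf 1)=1$, while
$$\mathbb E[\phi_{i,a,t}\mid Z_i=1]\le\Pr(Z_j=1\mid Z_i=1)\le\tfrac12.$$
All other terms in (1) are nonnegative, so $B\ge h/2$.

*Step 2: a symmetric matrix.* In the pilot, put bidder $i$ in control independently with probability $q_i$. Her expected utility is
$$\sum_{e\ni i}w(e)\,q_i\prod_{j\in e\setminus i}(1-q_j).$$
Let $J$ be the Jacobian of this map at $q=\mathbf 1/r$. Then $0\le J_{ii}\le1$, and for $i\ne j$,
$$J_{ij}=-\frac1r\sum_{e\ni i,j}w(e)(1-1/r)^{|e|-2}.$$
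So $J$ is symmetric, with absolute row sums at most 2.

Let $g(\mathcal C)=\frac1N\sum_{i\nsim j}|J_{ij}|$. A split set contains between 2 and $r^2$ separated ordered pairs, and $(1-1/r)^{|e|-2}\in[1/3,1]$. Therefore
$$\frac{2h}{3r}\le g\le rh.$$

*Step 3: probes.* Given $x\in[-1,1]^N$ and $u\in[-1,1]$, let $y(u)$ be the vector of expected utilities at $q=(\mathbf 1+uPx/2)/r$. It is a polynomial of degree at most $r$, with $y'(0)=JPx/(2r)$.

M. Riesz's interpolation formula (Riesz, 1914), applied to $y(\sin\varphi)$, gives $2r$ nodes $u_l\in[-1,1]$ and weights $\omega_l$, depending only on $r$, such that $\sum_l|\omega_l|=r$ and $y'(0)=\sum_l\omega_ly(u_l)$. Run one experiment at each node, with outcomes $Y^l$, and return $\frac r4\sum_l\omega_lPY^l$. This has mean $Ax$, where $A=PJP/8$ has absolute row sums at most 1.

Switching $z_j$ changes $Y_i$ by at most $K_{ij}=\sum_{e\ni i,j}w(e)$. The matrix $K$ is symmetric with row sums at most $r$, so $\|K\|\le r$. By the bounded differences inequality, $Y(Z)-\mathbb EY(Z)$ is $(r/2)$-sub-Gaussian. We thus have a probe of $A$ with $\nu=O(r^2(r+\sigma))$.

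*Step 4: conclusion.* Apply Theorem 2 with accuracy $\varepsilon'=\varepsilon/(72r)$, and let $\hat{\mathcal C}$ minimize $\mathbb E_{Z\sim\mathcal C}Z^\top\hat AZ$. Since $PZ=Z$,
$$\frac8N\,\mathbb EZ^\top AZ=\frac1N\mathbf 1^\top J\mathbf 1+\frac M{M-1}\,g(\mathcal C).$$
Hence $g(\hat{\mathcal C})\le g(\mathcal C)+16\varepsilon'$ for every $\mathcal C$. By Steps 1 and 2,
$$B(\hat{\mathcal C})\le\tfrac{9r}2g(\hat{\mathcal C})\le\tfrac{9r^2}2h(\mathcal C)+72r\varepsilon'\le9r^2B(\mathcal C)+\varepsilon.\qquad\square$$

## 4 Discussion

For monotone reciprocal interference, a nearly least biased clustering can be found by experimentation alone. The number of experiments is polylogarithmic in the population size, even on networks where detecting one edge takes polynomially many.

The result has limits. Our constants are large and we have not tested the design on data, so Algorithm 1 is not yet a practical protocol. It assumes that the model is stable during the pilots and that there is no carryover between periods.

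Several questions remain open. Where between $\log N$ and $\log^4N$ does the true complexity lie? What is the right dependence on $\varepsilon$? Can the factor $r^2$ in Theorem 4 be removed?

## A Proofs

We use two standard facts. First, if each term of a sum is sub-Gaussian given the previous terms, with a deterministic parameter, then the squared parameters add. Second, if $\zeta\in\mathbb R^k$ is $a$-sub-Gaussian and $g\in\mathbb R^k$ is standard normal, then
$$\Pr(|\zeta|>2a)\le e^{-k/4},\qquad\Pr(|g|<1/2)\le e^{-k/4}.\tag{2}$$
For the first bound, take $g$ independent of $\zeta$ and apply Markov's inequality to
$$\mathbb Ee^{\|\zeta\|^2/(4a^2)}=\mathbb Ee^{\langle g,\zeta\rangle/(\sqrt2a)}\le\mathbb Ee^{\|g\|^2/4}=2^{k/2}.\tag{3}$$
The second probability is at most $e^{3k/8}\,\mathbb Ee^{-3\|g\|^2/2}=e^{3k/8}2^{-k}$.

### A.1 Proof of Lemma 1

We use Kashin's theorem in the following form (Kashin, 1977; see Lyubarskii and Vershynin, 2010, Theorem 2.2). There is an absolute constant $K_0$ such that, for every $k$, some $k\times2k$ matrix $\Phi$ with orthonormal rows maps $[-1,1]^{2k}$ onto a set containing the Euclidean ball of radius $\sqrt k/K_0$. A random $\Phi$ works with high probability, and preimages can be found by linear programming.

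Applying this to each row gives $X=11K_0H\Phi^\top$ with $H\in[-1,1]^{N\times2k}$. Probe each column of $H$ a total of $L=\lceil(88K_0\nu/\theta)^2\rceil$ times and average. The result is $AH+\Xi'$, where $\Xi'$ is $(\nu/\sqrt L)$-sub-Gaussian.

Now multiply on the right by $11K_0\Phi^\top$. For any matrix $\Lambda$, we have $\langle\Lambda,\Xi'\Phi^\top\rangle=\langle\Lambda\Phi,\Xi'\rangle$ and $\|\Lambda\Phi\|_F=\|\Lambda\|_F$. So we obtain $AX$ plus noise with parameter $11K_0\nu/\sqrt L\le\theta/8$. $\square$

### A.2 Proof of Proposition 3

We begin by showing that retiring units cannot hide an eigenvalue carried by the survivors.

**Lemma 2.** *Let $F$ be symmetric, and let $Q_0,\dots,Q_n$ be orthogonal projections with decreasing ranges. Then*
$$\|Q_nFQ_{n-1}F\cdots Q_1FQ_0\|\ge\|Q_nFQ_n\|^n.$$

*Proof.* Let $\lambda=\|Q_nFQ_n\|$, which we may assume is positive. Let $w_0$ be a unit eigenvector of $Q_nFQ_n$ with eigenvalue $\pm\lambda$, and put $w_j=Q_{n-j}Fw_{j-1}$. Then $\|w_1\|\ge\|Q_nFw_0\|=\lambda$.

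For $1\le j<n$, the vector $w_{j-1}$ lies in the range of $Q_{n-j-1}$. Hence
$$\|w_j\|^2=\langle w_j,Fw_{j-1}\rangle=\langle Fw_j,w_{j-1}\rangle=\langle w_{j+1},w_{j-1}\rangle\le\|w_{j+1}\|\,\|w_{j-1}\|.$$
The ratios $\|w_j\|/\|w_{j-1}\|$ are therefore nondecreasing, so $\|w_n\|\ge\lambda^n$. Finally, $w_n$ is the image of $w_0$ under the transpose of the product. $\square$

For the analysis, let Mult return $AX$ exactly whenever its input violates the condition of Lemma 1. We show that with the stated probability this never happens, so the modified process agrees with the real one.

**The law of one chain.** Put $F=E/\theta$. Consider the chain of length $t$, and condition on everything before it starts. Then $F$ and $Q_0=I,Q_1,\dots,Q_{t-1}$ are fixed. We have $D_u=FX_{u-1}+\Xi_u$, where $\Xi_u$ is $\frac18$-sub-Gaussian given its past. Setting $\Xi_0=0$,
$$X_u=\sum_{l=0}^uB_{u,l}(G_l+\Xi_l),\qquad B_{u,l}=Q_uFQ_{u-1}\cdots FQ_l,\qquad B_{u,u}=Q_u.$$

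Define
$$\Sigma_u=\sum_{l\le u}B_{u,l}B_{u,l}^\top,\qquad v_{t,i}=(F\Sigma_{t-1}F)_{ii}.$$
These depend only on $F$ and the sets $S_u$, so all chains of the phase share them. We have $\Sigma_0=I$ and $\Sigma_t=Q_t(I+F\Sigma_{t-1}F)Q_t$. In particular,
$$(\Sigma_t)_{ii}=\mathbb 1\{i\in S_t\}\,(1+v_{t,i}).\tag{4}$$

Write $D_t(i)=g_i+\zeta_i$, where $g_i$ collects the terms in the $G_l$ and $\zeta_i$ collects the terms in the $\Xi_l$. Then:

- $g_i\sim\mathcal N(0,v_{t,i}I_k)$;
- $\zeta_i$ is $\frac18\sqrt{1+v_{t,i}}$-sub-Gaussian;
- $X_u(i)$ is $\sqrt{\frac{65}{64}(\Sigma_u)_{ii}}$-sub-Gaussian.

We do not need these to be independent of one another. By (2), each of the following inequalities fails with probability at most $e^{-k/4}$:
$$|g_i|\ge\tfrac12\sqrt{v_{t,i}},\qquad|\zeta_i|\le\tfrac14\sqrt{1+v_{t,i}},\qquad|\Xi_t(i)|\le\tfrac14,\tag{5}$$
$$|X_u(i)|\le2\sqrt{\tfrac{65}{64}(\Sigma_u)_{ii}}\qquad(0\le u<t).\tag{6}$$
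The phase has at most $n(n+3)N$ such inequalities. By the choice of $k$, all hold with probability at least $1-\delta/p$. Assume that they do.

**The phase does not fail.** If $i\in S_t$, then (5) gives
$$1\ge|D_t(i)|\ge\tfrac12\sqrt{v_{t,i}}-\tfrac14\big(1+\sqrt{v_{t,i}}\big),$$
so $v_{t,i}\le25$. By (4), all diagonal entries of $\Sigma_0,\dots,\Sigma_n$ are at most 26. Then (6) gives $|X_u(i)|\le11$ in every chain.

**Part 1.** We have $\|B_{n,0}\|^2\le\operatorname{tr}\Sigma_n\le26N\le4^n$. Lemma 2 gives $\|Q_nFQ_n\|\le2$.

**Part 2.** Let $i$ retire at step $t$. By the Cauchy–Schwarz inequality, $|U_{ij}|\le|X_{t-1}(j)|\le11$. Since $EX_{t-1}=\theta(D_t-\Xi_t)$,
$$\sum_jE_{ij}U_{ij}=\theta\,\frac{\langle D_t(i),D_t(i)-\Xi_t(i)\rangle}{k\,|D_t(i)|}\ge\theta\big(|D_t(i)|-|\Xi_t(i)|\big)\ge\frac{3\theta}4.\qquad\square$$

### A.3 Proof of Theorem 2

With probability at least $1-\delta$, the conclusions of Proposition 3 hold in every phase that is run. Assume that they do. The matrices $W^\pm$ are always symmetric, and the rows of $W^++W^-$ sum to at most 2. Hence the absolute row sums of $E$ are at most 3.

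**Correctness.** Suppose the algorithm returns $\hat A$. The rows and columns of the retired units have total absolute weight at most $6\theta N$ in $E$. For $x,y\in[-1,1]^N$, it follows that
$$|y^\top Ex|\le\|Q_nEQ_n\|\,N+6\theta N\le8\theta N=\varepsilon N.$$

**Termination.** Let $A^\pm$ be the entrywise positive and negative parts of $A$, and define
$$\Delta(W)=\sum_{\pm}\sum_{i,j}\Big(A^\pm_{ij}\log\frac{A^\pm_{ij}}{W^\pm_{ij}}-A^\pm_{ij}+W^\pm_{ij}\Big)\ge0.$$
Initially $\Delta\le N(1+\log2N)$. Consider a phase in which $m>\theta N$ units retire. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Delta(\tilde W)-\Delta(W)\le-\eta\langle E,V\rangle+\eta^2\sum_{i,j}(W^+_{ij}+W^-_{ij})V_{ij}^2.$$

By symmetry of $E$, we have $\langle E,V\rangle=\langle E,U\rangle\ge3\theta m/4$. Also $V_{ij}^2\le(U_{ij}^2+U_{ji}^2)/2$, and $U$ has only $m$ nonzero rows. The last sum is therefore at most $2\cdot11^2m$. With $\eta=\theta/1000$, the change in $\Delta$ is at most $-\theta^2m/2000$.

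Rescaling by the $c_i$ changes $\Delta$ by
$$\sum_{i,j}|A_{ij}|\log\frac1{c_ic_j}-\sum_{i,j}(\tilde W^+_{ij}+\tilde W^-_{ij})(1-c_ic_j)\le\sum_i\Big(2\log\frac1{c_i}-r_i(1-c_i)\Big).$$
A term on the right is zero if $r_i\le2$. Otherwise it equals $2\log(r_i/2)-(r_i-2)\le0$.

Each phase that does not return thus lowers $\Delta$ by more than $\theta^3N/2000$. This cannot happen $p$ times.

**Cost.** There are at most $pn^2$ calls to Mult, each using $O(k\nu^2/\theta^2)$ probes. This gives the stated bound. $\square$

### A.4 Proof of Theorem 1

Let $A=P\Gamma P/4$. The absolute row sums of $P$ are at most 2, so those of $A$ are at most 1.

Given $x\in[-1,1]^N$, draw $z$ with independent coordinates and mean $Px/2$. Run the experiments $z$ and $-z$ in periods $t$ and $t+1$, and return
$$\tfrac14P(Y^t-Y^{t+1})=\tfrac12P\Gamma z+\tfrac14P(\xi^t-\xi^{t+1}).$$
The even part $f$ and the period effects have cancelled, and the mean is $Ax$. The vector $z-\mathbb Ez$ is 1-sub-Gaussian by Hoeffding's lemma, and $\|\Gamma\|\le1$. So this is a probe of $A$ with $\nu^2=1+\sigma^2$.

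Apply Theorem 2 with accuracy $\varepsilon/4$ and set $\hat\Gamma=4\hat A$. Maximizing over $y$ gives part 1.

If $Z\sim\mathcal C$, then $Z$ and $-Z$ have the same law, so $\mathbb EZ^\top f(Z)=0$. Also $PZ=Z$. Hence $\mathbb E\hat\tau=\frac2N\mathbb EZ^\top P\Gamma PZ$. By part 1, this is within $2\varepsilon$ of
$$\tfrac2N\mathbb EZ^\top\hat\Gamma Z=\tfrac2N\mathbf 1^\top\hat\Gamma\mathbf 1-\widehat{\mathrm{cut}}(\mathcal C).$$
This proves part 2, with $b_0=\tau-\frac2N\mathbf 1^\top\hat\Gamma\mathbf 1$. Under monotonicity $|b|=b$, and part 3 follows. $\square$

### A.5 Proof of Propositions 1 and 2

For Proposition 1, monotonicity gives $\Gamma_{ij}\ge0$ for $i\ne j$. Given either value of $Z_i$, the probability that $Z_j\ne Z_i$ is $(1-\mathbb EZ_iZ_j)/2$. By (1), the absolute bias for $Y'$ is at most
$$\frac2N\sum_{i\ne j}\Gamma_{ij}(1-\mathbb EZ_iZ_j)=b(\mathcal C).$$
Equality holds for $Y'=\Gamma z$.

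For Proposition 2, let $\Pi=\operatorname{diag}(\pi)$, so that $\Gamma^\top=\Pi\Gamma\Pi^{-1}$. The absolute column sums of $\Gamma$ are at most $\kappa$, so $\|\Gamma\|\le\sqrt\kappa$. As in Section A.4, a mirrored pair of experiments gives an unbiased estimate of $P\Gamma w$ for any $w\in[-1,1]^N$, with noise level $O(\sqrt\kappa+\sigma)$.

Take $x\in[-1,1]^N$ orthogonal to $\mathbf 1$, and put $w=\Pi^{-1}x$. Write $\Gamma w=P\Gamma w+c\mathbf 1$. The identity $\pi^\top\Gamma w=x^\top P\Gamma\mathbf 1$ determines $c$, and gives
$$\Gamma^\top x=\Pi P\Gamma w+\frac{x^\top P\Gamma\mathbf 1-\pi^\top P\Gamma w}{\pi^\top\mathbf 1}\,\pi.$$
This is a linear function of $(P\Gamma w,P\Gamma\mathbf 1)$ with operator norm $O(\kappa^2)$.

Six experiments therefore give a probe of the symmetric matrix $A=P(\Gamma+\Gamma^\top)P/(8\kappa)$, with noise level $\mathrm{poly}(\kappa)(1+\sigma)$. Its absolute row sums are at most 1, and $Z^\top\Gamma Z=4\kappa Z^\top AZ$ whenever $PZ=Z$. Apply Theorem 2 with accuracy $\varepsilon/(4\kappa)$, set $\hat\Gamma=4\kappa\hat A$, and conclude as before. $\square$

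### A.6 Proof of Theorem 3

The method of bounding the growth of information round by round goes back to Price and Woodruff (2013) and Simchowitz et al. (2018). The instance in (d) is modeled on tensor PCA (Montanari and Richard, 2014).

Divide the units into $M/2$ known blocks, each made of $s$ known pairs. In each pair, independently, a fair coin gives one unit the hidden label $\lambda_i=1$ and the other the label $-1$. Let $\mathcal C^*$ split each block by label. It suffices to bound the regret averaged over $\lambda$.

For a block $B$, put
$$a_B(z)=\frac1{2s}\sum_{i\in B}z_i,\qquad m_B(z)=\frac1{2s}\sum_{i\in B}\lambda_iz_i.$$
Let $\mathcal C\in\mathcal P_M$, and let $w_l\le1/2$ be the fraction of $B$ in cluster $l$. Then
$$\mathbb E_{Z\sim\mathcal C}\,a_B^2=\frac{M\sum_lw_l^2-1}{M-1}\le q:=\frac{M/2-1}{M-1}\le\frac12.\tag{7}$$
Under $\mathcal C^*$, the pair $(a_B^2,m_B^2)$ equals $(1,0)$ with probability $q$ and $(0,1)$ otherwise.

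For fixed $z$, the variables $\sqrt s\,m_B$ are independent and 1-sub-Gaussian. Let $\Psi(z)=s\sum_Bm_B^2$. By (3), $\mathbb Ee^{\Psi/4}\le2^{M/4}$. For any random assignment $Z$, the Donsker–Varadhan inequality then gives
$$\mathbb E\Psi(Z)\le4I(\lambda;Z)+M,\tag{8}$$
where $I$ denotes mutual information. Let $I_t$ be the information about $\lambda$ in the first $t$ experiments. Below, $Z$ is drawn from the returned clustering, and $\operatorname{avg}$ is the average over blocks.

**Parts (a) and (b).** Let $Y_i=a_B+\lambda_im_B$ for $i\in B$. This model is monotone and reciprocal, and $\mathbb E\hat\tau=2\operatorname{avg}\mathbb E(a_B^2+m_B^2)$. By (7), the regret is at least $1-2\operatorname{avg}\mathbb Em_B^2$. Regret at most $1/10$ thus forces $\mathbb E\Psi(Z)\ge N/8$, and (8) gives
$$4I_T+M\ge N/8.$$

Comparing with the Gaussian law whose means are $a_B$, experiment $t+1$ adds at most $\mathbb E\Psi(z^{t+1})$ to the information. By (8), $I_{t+1}\le5I_t+M$. Hence $4I_T+M\le5^TM$, and $5^T\ge s/8$.

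If the assignments are chosen in advance, then $\mathbb E\Psi(z^t)\le M/2$ for all $t$. This gives $2T+1\ge s/8$.

**Part (c).** In each block, call half of the pairs senders and the rest receivers, and reveal the receivers' labels. Let $a^S_B,m^S_B$ and $a^R_B,m^R_B$ be the corresponding averages over senders and over receivers. Senders have outcome 0, and a receiver $i\in B$ has outcome $a^S_B+\lambda_im^S_B$. This model belongs to the class, and
$$\mathbb E\hat\tau=\operatorname{avg}\mathbb E(a^R_Ba^S_B+m^R_Bm^S_B),$$
which equals 1 under $\mathcal C^*$.

Since $a^R_Ba^S_B\le a_B^2$, the regret is at least $\frac12-\operatorname{avg}\mathbb E|m^S_B|$. So $\operatorname{avg}\mathbb E(m^S_B)^2\ge1/8$. Applying (8) to the $s/2$ sender pairs of each block gives $4I_T+M\ge N/32$.

An experiment depends on the hidden labels only through the $M/2$ numbers $m^S_B$. Each takes at most $s+1$ values, so $I_T\le T\frac M2\log(s+1)$. The claim follows.

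**Part (d).** Let $e_l$ be the elementary symmetric polynomial of degree $l$. For $i\in B$, put
$$Y_i=a_B+(2s)^{-3}\lambda_i\,e_3\big((\lambda_jz_j)_{j\in B\setminus i}\big).$$
The effect matrix has diagonal entries $1/(2s)$. For distinct $i,j\in B$, its entry is
$$\frac1{2s}+(2s)^{-3}\lambda_i\lambda_j\,e_2\big((\lambda_lz_l)_{l\in B\setminus\{i,j\}}\big)\in\Big[\frac1{4s},\frac3{4s}\Big].$$
The model therefore belongs to the class.

We have $\mathbb E\hat\tau=\operatorname{avg}\mathbb E[2a_B^2+8(2s)^{-4}e_4]$, where $e_4$ is evaluated at $(\lambda_jz_j)_{j\in B}$. Counting quadruples with a repeated index shows that $|24(2s)^{-4}e_4-m_B^4|\le3/s$. By (7), the regret is at least
$$\tfrac16-\tfrac13\operatorname{avg}\mathbb Em_B^4-\tfrac2s.\tag{9}$$

Fix $B$. Let $\mathbb P$ be the joint law of the labels, the data and $Z$. Let $\mathbb P_0$ be the same law with the cubic term removed in $B$. Under $\mathbb P_0$, all assignments are independent of the labels in $B$, so $\mathbb E_0m_B^4\le\mathbb E_0m_B^2\le1/s$.

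For $2s-1$ signs with sum $S$, we have $6e_3=S^3-(6s-5)S$. Under $\mathbb P_0$ the sum $S$ is $2\sqrt s$-sub-Gaussian, so $\mathbb E_0e_3^2=O(s^3)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=O(T\cdot s\cdot s^{-6}\cdot s^3)=O(T/s^2).$$
By Pinsker's inequality, $\mathbb Em_B^4\le1/s+O(\sqrt T/s)$. For large $s$, the bound (9) exceeds $1/10$ unless $T\ge cs^2$. $\square$
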